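# Speed Restarting Gives Nesterov's ODE Finite Length in ℝⁿ for Every Positive Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Boyd and Candès restart the ODE $\ddot X+\frac rt\dot X+\nabla f(X)=0$ whenever the speed stops increasing. We ask how far the restarted trajectory travels when $f$ is smooth, convex and has a minimizer, with no growth condition. In $\mathbb R^n$, for every $r>0$, it converges to a minimizer, and its length is at most $C(n,r)$ times the initial distance to the minimizers. For $r>1$ we prove a corresponding bound for the speed restarted proximal gradient scheme. When the dimension is unrestricted, the critical damping is $r=1$. For $r\ge1$ the restart points never move away from any minimizer, whereas for $0<r<1$ they can be unbounded in Hilbert space. The length bounds rest on an extension of the rectifiability theorem for self-contracted sequences.

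## 1 Introduction

Let $\mathcal F_L(\mathcal H)$ denote the convex functions with $L$-Lipschitz gradient on a real Hilbert space $\mathcal H$. Su, Boyd and Candès [1] model Nesterov's method and its variants by

$$\ddot X+\frac rt\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{1.1}$$

For $r>0$ this is equivalent to

$$\dot X(t)=-t^{-r}\int_0^t u^r\nabla f(X(u))\,du,\qquad X(0)=x_0, \tag{1.2}$$

which has a unique global solution by Picard iteration. The *speed restarting time* of [1] is

$$T(x_0)=\sup\{t>0:\ d\|\dot X(u)\|^2/du>0\text{ for all }u\in(0,t)\}.$$

The restarted trajectory $X^{\rm sr}$ follows (1.1) until this time and then starts afresh, with zero clock and velocity, from $x_1=X(T(x_0))$. Repeating this gives the *restart points* $x_0,x_1,\dots$, joined by *arcs*. A trajectory starting at a minimizer stays there. For strongly convex $f$, linear convergence is proved in [1] for $r=3$, and Remark 4.1 of its supplement extends it to $r>3$.

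Without restarts, $r=3$ is critical for the behavior of the trajectory. Solutions in $\mathbb R^n$ converge to a minimizer, if one exists, when $r>3$ [2, 3] and when $r=3$ [4]. For $r<3$ they may escape to infinity, already in the plane [5, 6]. At $r=3$, a convergent trajectory of a differentiable convex function may have infinite length [7]. We ask which of these phenomena survive speed restarting.

### 1.1 Main results

In finite dimension, neither escape nor infinite length survives.

**Theorem 1.1.** *For every $r>0$ and $n\ge1$ there is a constant $C(n,r)$ with the following property. If $f\in\mathcal F_L(\mathbb R^n)$ has a minimizer, then $X^{\rm sr}(t)$ converges to a minimizer, and*

$$\int_0^\infty\|\dot X^{\rm sr}(t)\|\,dt\le C(n,r)\operatorname{dist}(x_0,\operatorname{argmin}f).$$

The constant does not depend on $L$. Indeed, the length bound needs only a convex $C^1$ function with a minimizer (Remark 3.1).

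For the discrete counterpart, let $f=g+h$, where $g\in\mathcal F_L(\mathbb R^n)$ and $h$ is proper, closed and convex. Fix $0<s\le1/L$ and write $y^+=\operatorname{prox}_{sh}(y-s\nabla g(y))$. An *epoch* of $m\ge1$ steps from $u_0=u_{-1}$ is

$$u_{k+1}=\big(u_k+\beta_k(u_k-u_{k-1})\big)^+,\qquad \beta_k=\frac{k}{k+r},\qquad 0\le k<m. \tag{1.3}$$

The next epoch starts from $u_m$, and a last, infinite epoch is allowed. For an integer $p\ge1$, call an epoch *$p$-admissible* if $\|u_k-u_{k-1}\|$ is nondecreasing for $p\le k\le m-p$. The speed restarting scheme of [1] has $r=3$, ignores its test for $k_{\min}$ iterations, and ends an epoch within two steps of a detected slowdown. Its epochs are therefore $(k_{\min}+2)$-admissible, with the initial gradient step counted as an epoch.

**Theorem 1.2.** *Let $r>1$ and suppose that $f=g+h$ has a minimizer. The iterates of any infinite run made of $p$-admissible epochs converge to a minimizer. The sum of all step lengths is at most $C(n,r,p)$ times the distance from the initial point to $\operatorname{argmin}f$.*

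A threshold reappears if we ask for control that is independent of the dimension.

**Theorem 1.3.** *(a) Let $r\ge1$ and let $f\in\mathcal F_L(\mathcal H)$ have a minimizer. The arc $X$ starting at $x_k$ satisfies*

$$\|X(t)-z\|^2+\frac{t^2}{r+1}\big(f(X(t))-f(z)\big)\le\|x_k-z\|^2 \tag{1.4}$$

*for all $z\in\mathcal H$ and $0\le t\le T(x_k)$. Consequently $\|X^{\rm sr}(t)-x^\star\|\le\|x_0-x^\star\|$ for every minimizer $x^\star$, and the restart points converge weakly to a minimizer.*

*(b) Let $0<r<1$. There are $f\in\mathcal F_L(\ell^2)$, minimized at $0$, and an initial point whose restart points are unbounded. Moreover, there is $q=q(r)>1$ such that for each $n\ge2$, some $f\in\mathcal F_L(\mathbb R^n)$ minimized at $0$ and some $x_0\ne0$ give $\sup_k\|x_k\|\ge q^{n-1}\|x_0\|$.*

By (b), Theorem 1.1 cannot be proved by showing that distances to minimizers decrease. We use a weaker property. For $A\ge1$, call $x_0,\dots,x_N$ an *$A$-chain* for closed convex sets $\Omega_0\supset\dots\supset\Omega_N$ if $x_k\in\Omega_k$ for all $k$ and the step lengths $\ell_k=\|x_{k+1}-x_k\|$ satisfy, for all $z\in\Omega_{k+1}$,

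$$\ell_k\le A\|x_k-z\|, \tag{1.5}$$

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+A\ell_k^2. \tag{1.6}$$

**Theorem 1.4.** *Every $A$-chain in $\mathbb R^n$ satisfies $\sum_k\ell_k\le C(n,A)\operatorname{dist}(x_0,\Omega_N)$.*

### 1.2 Related work

The analyses of speed restarting in [1, 8] give linear convergence under strong convexity or a related growth condition. Their constants depend on the conditioning of $f$.

The closest geometric results concern *self-contracted* curves and sequences, along which the distance to any later point decreases. Their length in $\mathbb R^n$ is bounded by a multiple of their diameter, by work of Manselli and Pucci [9] and of Daniilidis, David, Durand-Cartagena and Lemenant [10]. This yields length bounds for gradient and proximal methods without momentum [10, 11, 12]. Daniilidis, Deville and Durand-Cartagena [13] allow an error that is linear in the displacement, with coefficient below $1/n$. The error in (1.6) is quadratic in the step, and its coefficient is arbitrary. Our proof replaces the mean width argument of [9, 10] by an induction over directions, a strategy that Stepanov and Teplitskaya [14] used for self-contracted curves in general norms.

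The second order inequalities for squared distances used below are classical [15, 16]. Joining planar examples along successive coordinates of $\ell^2$ goes back to Baillon [17].

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2 Proof of Theorem 1.4

We first bound the length of a chain by its diameter, and then bound the diameter. Deleting repeated consecutive points, we may assume that every $\ell_k>0$.

### 2.1 Length

A *block* $J=[i,j]$ consists of the points $x_i,\dots,x_j$ and the steps $\Delta_k=x_{k+1}-x_k$ for $i\le k<j$. Write $\Lambda(J)$ for the sum of its step lengths and $D(J)$ for the diameter of its points. For a subspace $W$ with orthogonal projection $P_W$, put $V_W(J)=\sum_{i\le k<j}\|P_W\Delta_k\|$.

**Lemma 2.1.** *There is $C_1=C_1(n,A)\ge1$ such that $\Lambda(J)\le C_1D(J)$ for every block $J$.*

The argument uses a packing estimate.

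**Lemma 2.2.** *Let $B$ be a block of diameter $D>0$, and let $K\ge1$ and $\delta>0$. Consider sub-blocks $J$ of $B$, no two sharing a step, with $\Lambda(J)\le KD(J)$ and $D(J)\ge\delta D$. There are at most $(1+8A^2K/\delta)^n$ of them.*

*Proof of Lemma 2.2.* We claim that each such $J=[i,j]$ contains a point at distance at least $D(J)/(4A^2K)$ from $\Omega_j$. If some step of $J$ has length at least $D(J)/(4AK)$, this follows from (1.5).

Otherwise, take indices $a<b$ in $J$ with $\|x_a-x_b\|=D(J)$. For $z\in\Omega_j$, summing (1.6) gives $\|x_b-z\|^2\le\|x_a-z\|^2+D(J)^2/4$. Hence

$$D(J)\le\|x_a-z\|+\|x_b-z\|\le2\|x_a-z\|+D(J)/2,$$

so $\|x_a-z\|\ge D(J)/4$, proving the claim.

All points of later sub-blocks lie in $\Omega_j$. The selected points are therefore $\delta D/(4A^2K)$-separated and lie in a ball of radius $D$. Comparing volumes gives the bound. ∎

We also need a way to cut a block, given $K>1$. Starting at its right end, move left until the traversed nonempty sub-block first satisfies $\Lambda\ge KD$. Remove this *$K$-piece* and repeat. By minimality:

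- every $K$-piece satisfies $KD\le\Lambda\le(K+1)D$;
- every proper terminal sub-block of a $K$-piece satisfies $\Lambda\le KD$;
- the remainder at the left end satisfies $\Lambda\le KD$.

*Proof of Lemma 2.1.* We prove the following statement by downward induction on $m$.

> There is $\varepsilon_m=\varepsilon_m(n,A)\in(0,1)$ such that no nonempty block $J$ and $m$-dimensional subspace $W$ satisfy both $D(J)\le\varepsilon_m\Lambda(J)$ and $V_W(J)\le\varepsilon_m\Lambda(J)$.

For $m=n$ we can take $\varepsilon_n=1/2$, and the case $m=0$ is the lemma. Assume the statement for $m+1$, with $\varepsilon=\varepsilon_{m+1}$, and set

$$K=\frac8\varepsilon,\qquad\delta=\frac{\varepsilon}{64A},\qquad M=\Big(1+\frac{8A^2(K+1)}\delta\Big)^n,$$

$$K'=2\Big(1+K+M(K+1)+\frac1\varepsilon\Big),\qquad\varepsilon_m=\frac1{16(K'+1)}.$$

Suppose that a block $I$ and an $m$-dimensional subspace $W$ violate the statement. Cut $I$ into $K'$-pieces. The remainder has length at most $K'\varepsilon_m\Lambda(I)\le\Lambda(I)/2$, so some piece $B$ has $V_W(B)\le2\varepsilon_m\Lambda(B)$. With $D=D(B)$, this gives

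$$\Lambda(B)\ge K'D,\qquad V_W(B)\le D/8. \tag{2.1}$$

Let $B_2$ be the shortest terminal sub-block of $B$ of length at least $K'D/2$, and let $B_1$ be the preceding part. Each step has length at most $D$, so $\Lambda(B_1)\ge(K'/2-1)D>0$. Thus $B_2$ is proper, and $D(B_2)\ge\Lambda(B_2)/K'\ge D/2$.

Now cut $B_1$ into $K$-pieces. The remainder has length at most $KD$. By Lemma 2.2, the pieces of diameter at least $\delta D$ have total length at most $M(K+1)D$. The other pieces therefore have total length at least $D/\varepsilon$. By (2.1), one of them, $J=[i,j]$, satisfies

$$D(J)<\delta D,\qquad D(J)\le\frac\varepsilon8\Lambda(J),\qquad V_W(J)\le\frac\varepsilon8\Lambda(J). \tag{2.2}$$

Choose a point $z$ of $B_2$ with $\|z-x_i\|\ge D/4$, and put $w=(z-x_i)/\|z-x_i\|$. By (2.1), $\|P_Ww\|\le1/2$.

For each step of $J$, inequality (1.6) says that $\langle\Delta_k,z-x_k\rangle\ge(1-A)\ell_k^2/2$. Hence $\langle\Delta_k,z-x_i\rangle\ge-A\ell_kD(J)$, and so $\langle\Delta_k,w\rangle\ge-4A\delta\ell_k$. It follows that

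$$\sum_{i\le k<j}|\langle\Delta_k,w\rangle|\le D(J)+8A\delta\Lambda(J)\le\frac\varepsilon4\Lambda(J).$$

The subspace $W'=W+\mathbb Rw$ has dimension $m+1$. Since $\|P_Ww\|\le1/2$, every vector $\Delta$ obeys

$$\|P_{W'}\Delta\|\le2\|P_W\Delta\|+2|\langle\Delta,w\rangle|.$$

Thus $V_{W'}(J)\le\varepsilon\Lambda(J)$. Together with (2.2), this contradicts the induction hypothesis. ∎

### 2.2 Diameter

The convexity of the sets $\Omega_k$ enters only here.

*Proof of Theorem 1.4.* Place the origin at the point of $\Omega_N$ nearest to $x_0$. If $x_0=0$, then (1.5) makes the chain constant. Otherwise, by Lemma 2.1, it suffices to bound $R=\max_k\|x_k\|$ by a multiple of $\|x_0\|$.

Let $2\|x_0\|\le\rho\le R$, and let $j$ be the first index with $\|x_j\|\ge\rho$. By (1.5), $\|x_j\|\le(1+A)\rho$, so $\Lambda([0,j])\le4AC_1\rho$. Summing (1.6) with $z=0$ gives

$$\tfrac34\rho^2\le4A^2C_1\rho\,\max_{k<j}\ell_k.$$

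Put $\gamma=1/(6A^3C_1)$. By (1.5), some index $k=k(\rho)<j$ satisfies

$$\gamma\rho\le\operatorname{dist}(x_k,\Omega_{k+1})\le\|x_k\|<\rho. \tag{2.3}$$

Apply this to all radii $2\|x_0\|\gamma^{-m}\le R$, $m=0,1,\dots$. Let $\rho<\rho'$ be two of them, with indices $k$ and $k'$. Then $\|x_{k'}\|\ge\gamma\rho'\ge\rho$, so $k'>k$. By convexity, $(\|x_k\|/\|x_{k'}\|)x_{k'}\in\Omega_{k+1}$.

By (2.3), the unit vectors $x_k/\|x_k\|$ and $x_{k'}/\|x_{k'}\|$ are then at least $\gamma$ apart. There are consequently at most $(1+2/\gamma)^n$ such radii, and $R\le2\|x_0\|\gamma^{-(1+2/\gamma)^n}$. ∎

## 3 Proof of Theorem 1.1

We show that the restart points form a chain. Suppose that $v=\|\dot X\|$ is nondecreasing on $[0,T]$, and write $V=v(T)$ and $y=X(T)$. Integrating the derivative of $f(X)+v^2/2$ gives

$$f(X(u))-f(y)=\frac{V^2-v(u)^2}2+r\int_u^T\frac{v(w)^2}{w}\,dw\ge0. \tag{3.1}$$

For any $z$, the function $H=\|X-z\|^2$ satisfies

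$$\ddot H+\frac rt\dot H=2v^2-2\langle\nabla f(X),X-z\rangle\le2\big(v^2-f(X)+f(z)\big).$$

Let $\kappa_t(u)=u^r\int_u^tw^{-r}dw$, so that $\int_0^t\kappa_t=t^2/(2(r+1))$. Integrating twice yields

$$\|X(t)-z\|^2-\|x_0-z\|^2\le2\int_0^t\kappa_t(u)\big(v(u)^2-f(X(u))+f(z)\big)du. \tag{3.2}$$

In particular,

$$\|y-z\|^2\le\|x_0-z\|^2+\frac{T^2}{r+1}\big(V^2-f(y)+f(z)\big). \tag{3.3}$$

The first lemma compares the length of an arc with the distance to the sublevel set that it reaches.

**Lemma 3.1.** *Let $\Omega=\{f\le f(y)\}$ and $A=2(r+1)e^{3/r}$. Then $T^2V^2\le A\operatorname{dist}(x_0,\Omega)^2$.*

*Proof.* Put $t=e^{-3/(2r)}T$. For $u\le t$, the last term of (3.1) is at least $rv(u)^2\log(T/u)\ge\frac32v(u)^2$. Hence $f(X(u))-f(z)\ge v(u)^2+V^2/2$ for $z\in\Omega$. Now (3.2) gives

$$0\le\|x_0-z\|^2-\frac{t^2V^2}{2(r+1)}.\qquad∎$$

The second lemma adapts Lemma 4.1 of the supplement to [1] to general $r$.

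**Lemma 3.2.** *If $f\in\mathcal F_L(\mathcal H)$ is bounded below and $\nabla f(x_0)\ne0$, then $1/\big(2\sqrt{(r+1)L}\big)\le T(x_0)<\infty$ and $\nabla f(x_1)\ne0$.*

*Proof.* Let $d=\nabla f(x_0)$, assume $Lt^2\le1/(4(r+1))$, and put $M=\sup_{0<u\le t}\|\dot X(u)\|/u$. On $[0,t]$ we have $\|\nabla f(X)-d\|\le LMt^2/2$. By (1.2), $M\le\|d\|+LMt^2/2$, so $M\le2\|d\|$.

Equations (1.1) and (1.2) now place both $(r+1)\dot X(t)/t$ and $(r+1)\ddot X(t)$ within $\|d\|/2$ of $-d$. Their inner product is positive, which proves the lower bound.

The energy identity gives $\int_0^\infty v^2/t\,dt<\infty$, so $v$ cannot increase forever. At the restart, $\langle\nabla f(X),\dot X\rangle=-rv^2/t\ne0$. ∎

*Proof of Theorem 1.1.* Assume that $x_0$ is not a minimizer. By Lemma 3.2, the arcs cover all times. Let $T_k$ and $V_k$ be the duration and final speed of the arc from $x_k$.

By (3.1), the sets $\Omega_k=\{f\le f(x_k)\}$ are nested. Lemma 3.1 gives

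$$\ell_k\le\text{length of the arc}\le T_kV_k\le\sqrt A\operatorname{dist}(x_k,\Omega_{k+1})\le\sqrt A\,\ell_k.$$

This proves (1.5), and (3.3) then proves (1.6). Every $\Omega_N$ contains $\operatorname{argmin}f$, so Theorem 1.4 gives the length bound. In particular, the trajectory converges.

It remains to show that $f(x_k)\to f^\star=\min f$, and this part holds in any Hilbert space. By (3.1), $V_k^2\le2(f(x_k)-f(x_{k+1}))\to0$. If $\lim f(x_k)>f^\star$, then (3.3) and Lemma 3.2 would make $\|x_k-x^\star\|^2$ decrease by a fixed positive amount at all large $k$. This is impossible. ∎

**Remark 3.1.** The length bound used neither $L$ nor the maximality of the restarting time. It holds for any convex $C^1$ function on $\mathbb R^n$ with a minimizer, and for any concatenation of solutions of (1.1) along each of which the speed is nondecreasing.

## 4 Proof of Theorem 1.2

Constants in this section depend only on $r$ and $p$. Consider a finite $p$-admissible epoch, and put

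$$v_k=\|u_k-u_{k-1}\|,\qquad\Omega=\{f\le f(u_m)\},\qquad\rho=\operatorname{dist}(u_0,\Omega).$$

**Lemma 4.1.** *We have $f(u_m)\le f(u_0)$ and $\sum_kv_k\le C\rho$. Moreover, $\|u_m-z\|^2\le\|u_0-z\|^2+C\rho^2$ for every $z\in\Omega$.*

*Proof.* Write $\varphi=2sf$. The proximal gradient inequality [18, Lemma 2.3] states that

$$\varphi(y^+)-\varphi(z)\le\|y-z\|^2-\|y^+-z\|^2. \tag{4.1}$$

Taking $z=u_k$ in the step from $u_k$ gives $\varphi(u_{k+1})+v_{k+1}^2\le\varphi(u_k)+\beta_k^2v_k^2$. Thus $f(u_m)\le f(u_0)$. Put $S_k=\sum_{i=k}^mv_i^2/(i+1)$. Since $1-\beta_i^2\ge1/(i+1)$, summation gives, for $z\in\Omega$ and $1\le k\le m$,

$$\varphi(u_k)-\varphi(z)\ge S_{k+1}-\beta_k^2v_k^2\ge S_k-v_k^2. \tag{4.2}$$

Let $H_k=\|u_k-z\|^2$. Expanding the first square in (4.1) and using (4.2), we obtain

$$H_k-H_{k-1}\le\beta_{k-1}(H_{k-1}-H_{k-2})+2v_{k-1}^2+v_k^2-S_k.$$

Therefore, for $1\le N\le m$,

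$$H_N\le H_0+\sum_{k=1}^Nw_{k,N}\big(2v_{k-1}^2+v_k^2-S_k\big),\qquad w_{k,N}=\sum_{j=k}^N\prod_{i=k}^{j-1}\beta_i. \tag{4.3}$$

Induction on $k$ downward, and on $N$ upward, respectively gives

$$w_{k,N}\le\frac{k+r-1}{r-1}\le Ck,\qquad\sum_{k=1}^Nw_{k,N}=\sum_{j=1}^N\frac{j+r}{r+1}\ge cN^2. \tag{4.4}$$

By (4.3) with $N=m$, it now suffices to prove

$$\sum_kv_k\le C\rho,\qquad\sum_kkv_k^2\le C\rho^2. \tag{4.5}$$

Let $z$ be the point of $\Omega$ nearest to $u_0$. For the first step, (4.1) and (4.2) give $H_1+S_2\le\rho^2+v_1^2/4$. Since $\sqrt{H_1}\ge v_1-\rho$, we get $v_1\le4\rho$ and $S_2\le5\rho^2$. Hence $v_k^2\le Ck\rho^2$ for all $k$. This controls the first $p$ steps, and it proves (4.5) when $m$ is bounded in terms of $p$.

For larger $m$, put $N=\lfloor(m-p)/2\rfloor$ and $N'=\lfloor N/30\rfloor$. We may assume that $N'\ge p$ and $\sum_{i=N'}^{N-1}1/(i+1)\ge3$. Admissibility then gives $S_k\ge S_N+3v_{N'}^2$ for $k\le N'$. It also gives $2v_{k-1}^2+v_k^2\le3v_{N'}^2$ for $p<k\le N'$. Applying (4.3) and (4.4) at $N'$, we find

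$$0\le H_{N'}\le C\rho^2-cm^2S_N.$$

Thus $\sum_{k\ge N}v_k^2\le C\rho^2/m$. By Cauchy–Schwarz, this proves (4.5) for the terms with $k\ge N$. By monotonicity on $[p,m-p]$, it also gives $v_k\le v_N\le C\rho/m$ for $p\le k\le N$, which handles the remaining terms. ∎

*Proof of Theorem 1.2.* Stop the run after any finite number of steps. The truncated last epoch is still admissible. Since $\rho\le\|u_m-u_0\|$, Lemma 4.1 shows that the endpoints of the epochs form an $A$-chain for their sublevel sets, with $A=A(r,p)$. It also bounds the total length by a constant times the length of that chain. Theorem 1.4 gives the claimed estimate.

The iterates and the extrapolated points therefore converge to a common limit $\bar x$. By continuity $\bar x=\bar x^+$, so $\bar x$ is a minimizer. ∎

## 5 Proof of Theorem 1.3

Both parts depend on the sign of one integral. We have $\int_0^1\kappa_1(u)u^\theta du=1/((r+\theta+1)(\theta+2))$. Taking the value and the derivative at $\theta=0$ gives

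$$\int_0^1\kappa_1(u)(1+r\log u)\,du=\frac{(1-r)(r+2)}{4(r+1)^2}. \tag{5.1}$$

### 5.1 The case $r\ge1$

*Proof of Theorem 1.3(a).* The speed is nondecreasing on $[0,t]$. Rescaling time and $f$, we may assume $t=1$. Let $P(w)=\int_0^w\kappa_1$. Insert (3.1), with $T=1$, into (3.2), and write $v(u)^2=\int_0^u(v^2)'(a)\,da$. The left side of (1.4) minus its right side is then at most $2\int_0^1\Phi(a)(v^2)'(a)\,da$, where

$$\Phi(a)=P(1)-\frac32P(a)-r\int_a^1\frac{P(w)}w\,dw.$$

Here $\Phi(1)=-P(1)/2<0$, while $\Phi(0)$ equals (5.1) and is therefore nonpositive. Direct calculation gives

$$\frac{\Phi'(a)}a=\frac1{2(r-1)}\Big(r-3+\frac{r+3}{r+1}a^{r-1}\Big)\quad(r>1),\qquad\frac{\Phi'(a)}a=\log a+\frac14\quad(r=1).$$

Both expressions increase with $a$. Hence $\Phi$ is largest at an endpoint, so $\Phi\le0$ and (1.4) follows.

In particular, $\|x_k-x^\star\|$ is nonincreasing for every minimizer $x^\star$. Section 3 showed that $f(x_k)\to f^\star$, so every weak cluster point is a minimizer. By Opial's lemma, these two properties imply weak convergence. ∎

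### 5.2 The case $0<r<1$

We construct one planar arc that moves away from a minimizer, and then join copies of it.

Two consequences of (1.2) will be used for motions starting at rest. First, a force bounded by $B$ gives $\|\dot X\|\le Bt$ and $\|\ddot X\|\le2B$. Second, suppose that the force field is Lipschitz near a given solution. By Gronwall's inequality, uniformly small changes in the force and the initial point then cause uniformly small changes in $X$, $\dot X/t$ and $\ddot X$ on a bounded time interval. We call this *stability*.

**Lemma 5.1.** *There are $\alpha\in(0,\pi/2)$ and a convex, positively homogeneous $N:\mathbb R^2\to\mathbb R$ with the following properties, where $a=(1,0)$, $b=(\cos\alpha,\sin\alpha)$ and $\nu=(\sin\alpha,-\cos\alpha)$.*

1. *Away from the origin, $\nabla N$ exists, is bounded and is locally Lipschitz.*
2. *For some $\gamma>0$, $N(x)=\langle x,\nu\rangle$ whenever $\langle x,b\rangle>0$ and $\langle x,\nu\rangle<\gamma\langle x,b\rangle$.*
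3. *The solution $Y$ of (1.1) for $N$ from $a$ satisfies $\langle\dot Y,\ddot Y\rangle\ge ct$ and $\langle Y,a\rangle\ge1/2$ on an interval $[0,T^*]$. At some time $T_*<T^*$, we have $Y(T_*)=q_*b$ with $q_*>1$.*

*Proof.* For small $\delta>0$, let $G(t)=r/\max(\delta,\min(t,1-\delta))$. Define $y$ by $y(0)=0$ and $\dot y=t^{-r}\int_0^tu^rG(u)\,du$. The function $tG(t)$ is nondecreasing and tends to zero at $0$. Hence $\ddot y=G-r\dot y/t>0$ for $t>0$, and $\ddot y(0)=G(0)/(r+1)>0$.

Put $\bar y=y(1)$. Define $\psi$ by $\psi'(y(t))=-G(t)$ and $\psi(\bar y)=0$, and extend it affinely to negative arguments. Then $\psi$ is convex, and $\psi''$ is bounded with compact support in $(0,\bar y)$. The function $y$ solves (1.1) for $\psi$.

On $(0,1]$ we have $G\le2r/t$ and $\dot y\le2$. As $\delta\to0$, we have $\dot y\to1$ and $\psi(y(u))=\int_u^1G\dot y\to-r\log u$. By dominated convergence and (5.1), we can fix $\delta$ so that

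$$\int_0^1\kappa_1(u)\big(\dot y(u)^2-\psi(y(u))\big)du>0. \tag{5.2}$$

For large $R$, define

$$N(\zeta,\eta)=G(1)\Big(\frac{\bar y\zeta}R-\eta\Big)+\int_0^{\bar y}\Big(\frac{w\zeta}R-\eta\Big)_+\psi''(w)\,dw.$$

This function is convex and positively homogeneous. It equals $(\zeta/R)\psi(R\eta/\zeta)$ for $\zeta>0$, and it is linear near each nonzero point with $\zeta=0$. Also, $N(x)-N(-x)$ is linear. These facts give property 1.

Put $\tan\alpha=\bar y/R$. The integral vanishes for polar angles in $[\alpha_1,\pi]$, for some $\alpha_1<\alpha$. This gives property 2 up to a positive factor.

Let $Y$ start at $(R,0)$. As $R\to\infty$, $N(R+\sigma,\eta)$ converges to $\psi(\eta)$ in $C^1$ on bounded sets. By stability, for large $R$ we have $\langle\dot Y,\ddot Y\rangle\ge ct$ and $\langle Y,a\rangle\ge R/2$ on $[0,2]$. Moreover, $Y$ meets the ray through $b$ at a time $T_*$ tending to $1$.

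Euler's identity makes (3.2) an equality for $z=0$. Thus $\|Y(T_*)\|^2-R^2$ tends to twice the integral in (5.2), and $\|Y(T_*)\|>R$ for large $R$. Fix such an $R$ and replace $Y(t)$ by $Y(\sqrt R\,t)/R$. Finally, normalize $N$ by a positive factor, which only rescales time. ∎

Let $\chi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. The function $F=\chi\circ N$ is convex with bounded gradient. Its gradient is also Lipschitz, because $\chi'(N(x))\le C\|x\|$ and $\|\nabla^2N(x)\|\le C/\|x\|$ almost everywhere. Fix $1<q<q_*<Q$.

**Lemma 5.2.** *There are $\rho_*>\max(3,3/\gamma)$ and $e_*>0$ such that the following holds. Let $\rho\ge\rho_*$, and let $Z$ start at rest and satisfy*

$$\ddot Z+\frac rt\dot Z+\nabla F(Z)=e(t),\qquad\|Z(0)-\rho a\|\le3,\qquad\|e(t)\|\le e_*,$$

*with $e$ continuous. Then there are times $c\sqrt\rho\le t_1<t_2\le C\sqrt\rho$ such that:*

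1. *$d\|\dot Z\|^2/dt\ge ct$ on $[0,t_1]$, and $d\|\dot Z\|^2/dt\le-ct$ at $t_2$;*
2. *$\langle Z,a\rangle\ge\rho/3$ on $[0,t_2]$;*
3. *$0\le\langle Z,\nu\rangle\le1$ and $q\rho\le\langle Z,b\rangle-1\le Q\rho$ on $[t_1,t_2]$.*

*Proof.* Put $\tilde Z(t)=Z(\sqrt\rho\,t)/\rho$. Until $N(\tilde Z)$ first equals $1/\rho$, this solves the equation of $Y$ with an additional force of size at most $e_*$. By Lemma 5.1, $N(Y)$ has negative derivative for $0<t\le T^*$ and vanishes at $T_*$. As $\rho\to\infty$ and $e_*\to0$, stability therefore shows that the hitting time tends to $T_*$. The position and velocity at that time tend to those of $Y$.

The acceleration is bounded and $\langle\dot Y(T_*),\nu\rangle<0$. Hence $\langle\tilde Z,\nu\rangle$ then decreases from $1/\rho$ to $0$ in time $O(1/\rho)$. At the latter time $\nabla F(Z)=0$, so friction makes $d\|\dot{\tilde Z}\|^2/dt\le-c$ if $e_*$ is small. Scaling back these two times gives all the assertions. ∎

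*Proof of Theorem 1.3(b).* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and set

$$a_1=e_0,\qquad a_{k+1}=a_k\cos\alpha+e_k\sin\alpha,\qquad\nu_k=a_k\sin\alpha-e_k\cos\alpha.$$

The plane $E_k=\operatorname{span}(a_k,e_k)=\operatorname{span}(a_{k+1},\nu_k)$ is orthogonal to $\nu_j$ for $j<k$. Write $\pi_kx=(\langle x,a_k\rangle,\langle x,e_k\rangle)$, and define

$$f(x)=\sum_{k\ge1}\varepsilon_kF(\pi_kx+b),\qquad x_0=\rho_*a_1.$$

Here $\varepsilon_1=1$, and each $\varepsilon_{k+1}\in(0,\varepsilon_k/2]$ will be sufficiently small in terms of its predecessors. The function $f$ is nonnegative and convex, has Lipschitz gradient, and vanishes at $0$.

We show by induction that some restart point $x$ satisfies

$$\begin{gathered}q^{k-1}\rho_*\le\langle x,a_k\rangle\le Q^{k-1}\rho_*,\qquad0\le\langle x,\nu_{k-1}\rangle\le1,\\ -2^{-j-1}\le\langle x,\nu_j\rangle\le0\quad(1\le j\le k-2),\end{gathered}\tag{5.3}$$

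and is reached within a time $\tau_k$ depending only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. For $k=1$ we take $x_0$, and omit everything involving $\nu_0$ here and below.

Assume (5.3), and put $\rho=\langle x,a_k\rangle$. Only the terms of index at least $k$ act on the coordinate $e_k$. Thus $|\langle x,e_k\rangle|\le C\varepsilon_k\tau_k^2\le1$ for small $\varepsilon_k$.

*A decoupled system.* Let $\tilde f$ be obtained from $f$ by deleting the terms of index at most $k-2$ and replacing term $k-1$ by $\lambda\chi(\langle\cdot,\nu_{k-1}\rangle)$, where $\lambda=\varepsilon_{k-1}$. We follow the restarted trajectory of $\tilde f$ from $x$, and check afterwards that it is that of $f$.

The coordinates along $\nu_1,\dots,\nu_{k-2}$ are constant. On each arc, $\xi=\langle X,\nu_{k-1}\rangle$ evolves independently. The point $Z=\pi_kX+b$ moves under the potential $\varepsilon_kF$ and an additional force of size $O(\varepsilon_{k+1})$. The remaining component feels a force of size $O(\varepsilon_{k+1})$, so it contributes $O(\varepsilon_{k+1}^2t)$ to $d\|\dot X\|^2/dt$.

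Take $\varepsilon_{k+1}/\varepsilon_k$ small. After rescaling time by $\sqrt{\varepsilon_k}$, Lemma 5.2 applies to every arc with $\|Z(0)-\rho a\|\le3$. It gives times $t_1<t_2$ of order $\sqrt{\rho/\varepsilon_k}$ for which $S=\|\dot X\|^2-\dot\xi^2$ satisfies

$$|\dot S|\le C\varepsilon_k^2t,\qquad\dot S\ge c\varepsilon_k^2t\ \text{ on }[0,t_1],\qquad\dot S(t_2)\le-c\varepsilon_k^2t_2. \tag{5.4}$$

Call an arc *complete* if it ends in $(t_1,t_2)$. If $k=1$, or if $\xi(0)\le0$, the arc is complete by (5.4).

*Early restarts.* For $0<\xi(0)\le1$ we have $\xi(t)=\xi(0)\omega(\sqrt\lambda\,t)$, where

$$\ddot\omega+\frac rt\dot\omega+\omega_+=0,\qquad\omega(0)=1,\quad\dot\omega(0)=0.$$

The function $\omega$ is strictly decreasing and satisfies $|\dot\omega|\le\min(t,1)$. It has a zero, because while positive it is a multiple of the Bessel expression $t^{(1-r)/2}J_{(r-1)/2}(t)$.

The function $\Gamma=(\dot\omega^2)'$ obeys $|\Gamma|\le4\min(t,1)$. It is positive for small $t>0$ and negative at the zero of $\omega$. Choose $s_1<s_2$, both before that zero, with $\Gamma>0$ on $(0,s_1]$ and $\Gamma(s_2)<0$. With $\mu=\lambda\xi(0)/\varepsilon_k$, we have

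$$\frac d{dt}\|\dot X\|^2=\dot S+\frac{\varepsilon_k^2}{\sqrt\lambda}\,\mu^2\,\Gamma(\sqrt\lambda\,t).$$

When $\varepsilon_k/\lambda$ is small, comparison with (5.4) gives constants $0<\mu_0<\mu_1$ with these properties:

- Every arc lasts at least $s_1/\sqrt\lambda$.
- If $\mu\le\mu_0$, the arc is complete.
- If $\mu\ge\mu_1$, it ends before $s_2/\sqrt\lambda$, with $\xi$ still positive.
- If $\mu\le\mu_1$, it either ends by time $C/\sqrt\lambda$ or is complete.

An incomplete arc thus requires $\xi(0)>\mu_0\varepsilon_k/\lambda$, and it ends with $\xi\le\omega(s_1)\xi(0)$. It moves $Z$ by at most $C\varepsilon_k/\lambda$. There can be only $O(\log(\lambda/\varepsilon_k))$ such arcs, and for small $\varepsilon_k$ they move $Z$ by at most $1$ in total. Initially $\|Z-\rho a\|\le2$, so Lemma 5.2 remains applicable until a complete arc occurs.

The coordinate $\xi$ crosses zero on at most one arc, and is constant on later arcs. That arc has $\mu\le\mu_1$. Hence, for small $\varepsilon_k$,

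$$\xi\ge-\frac{\mu_1\varepsilon_k}{\lambda}\sqrt\lambda\,t_2\ge-C\sqrt{\rho\varepsilon_k/\lambda}\ge-2^{-k}.$$

At the end of the complete arc, $\xi\le0$, because $\sqrt\lambda\,t_1$ exceeds the zero of $\omega$. Part 3 of Lemma 5.2 now gives (5.3) for $k+1$. The elapsed time is bounded in terms of $\varepsilon_1,\dots,\varepsilon_k$.

*Return to $f$.* Along these arcs, $\langle X,a_k\rangle+1\ge\rho/3>1/\gamma$ and $\xi\le1$. By property 2 of Lemma 5.1, term $k-1$ of $f$ therefore agrees locally with its replacement.

For $j\le k-2$, the vector $a_{j+1}$ is a combination of $a_k,\nu_{j+1},\dots,\nu_{k-1}$ with coefficients in $[0,1]$. Hence $\langle X,a_{j+1}\rangle+1\ge1/2$, while $\langle X,\nu_j\rangle\le0$. By the same property, term $j$ has zero gradient. Thus $\nabla f=\nabla\tilde f$ along all these arcs, and the trajectories and restarting times coincide. This completes the induction.

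By (5.3), the restart points are unbounded. Keeping only the terms $k\le n-1$ gives the example in $\mathbb R^n$. Multiplying $f$ by a positive constant only rescales time, so any $L>0$ can be prescribed. ∎

## 6 Discussion

The proof of Theorem 1.4 gives a very large constant. For $r\ge1$, inequality (1.4) makes the restart points self-contracted, so the bounds of [9, 10] can be used instead. For $r<1$, Theorem 1.3(b) shows that $C(n,r)$ must grow at least exponentially in $n$. We do not know its true order.

The restriction $r>1$ in Theorem 1.2 enters chiefly through (4.4), which limits the influence of the steps taken before the restart test becomes active. Whether that theorem holds for $0<r\le1$ remains open.
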